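\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\begin{document}

\title{Some sharp bounds on the size of exact exit time formulae\\ for the Lindley process with Laplace type jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the first exit time from $[0,h]$ of a Lindley process whose jump density is of Laplace type with $k$ corners, for instance a mixture of $k$ Laplace laws. The exit probabilities up to time $n$ are piecewise analytic in the starting point, and for a single Laplace law the number of pieces is known to stay bounded. We determine the pieces for every $k$. Their number is either bounded or between $n$ and $Cn^{k-1}$, and for every $k\ge2$ and every real $\alpha\in[1,k-1]$ we construct corners for which it is $n^{\alpha+o(1)}$. For almost every choice of the parameters, with corners of both signs and $h$ larger than their range, the mean exit time is smooth on no interval, and the least number of coefficients in a piecewise polynomial that approximates it uniformly within $\varepsilon$ is of order $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^k$.
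\end{abstract}

\section{Introduction}

The law of a free random walk is a convolution power, and for many jump distributions it can be written down at once. Boundaries make the problem harder. With lattice jumps they lead to combinatorial sums, and with continuous jumps they lead to integral equations \cite{Feller}. When these equations can be solved exactly, the solution usually has a different expression on each of several intervals. The number of intervals is the simplest measure of the size of such a solution.

We study this number for the Lindley process \cite{Lindley},
\begin{equation}\label{lindley}
W_n=\max(0,W_{n-1}+Z_n),\qquad W_0=x\ge0,
\end{equation}
where the $Z_n$ are independent with a common density $f$. The process describes waiting times in a single server queue. It is also the statistic of the CUSUM test \cite{Page}, whose run length is the first exit time (FET) of $W$ from $[0,h]$.

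Exact results on the FET are available for a few laws. For shifted exponential jumps, Vardeman and Ray \cite{Vardeman} found its mean and Gan \cite{Gan} its distribution. Knoth treated Erlang jumps \cite{Knoth98}, and computed mean run lengths for $\chi^2$ observations by piecewise polynomial collocation \cite{Knoth06}. For symmetric uniform jumps and two absorbing boundaries, Antal and Redner \cite{Antal} showed that derivatives of increasing order jump at the multiples of the maximal step length. Lucrezia, Sacerdote and Zucca \cite{LSZ} solved the case of Laplace jumps with location $\mu\neq0$ by recursive formulae on about $h/|\mu|$ intervals, however large the time $n$ is. They observed that this keeps the formulae short \cite[Remark 4.6]{LSZ}. In all these examples the intervals are generated by multiples of one number.

Here we ask how far this can be extended. We take densities with $k$ corners like that of the Laplace law, for which exact piecewise formulae still exist. We identify the least number $\ell_n$ of intervals needed up to time $n$, and find that the partitions of \cite{LSZ} are the coarsest possible. The boundedness of $\ell_n$ can fail as soon as $k=2$. Our main result is that, for each $k\ge2$, the possible values of $\lim\log\ell_n/\log n$ are exactly
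\[
\{0\}\cup[1,k-1].
\]
Thus a mixture of three Laplace laws may need $n^{\sqrt2+o(1)}$ intervals. Under a Diophantine condition, which holds almost everywhere and in our examples, this growth also determines the cost of approximating the mean FET by piecewise polynomials. These are bounds on piecewise formulae in the starting point. They are not bounds on the cost of computing a single value by an arbitrary algorithm.

Two of our tools have a history. The propagation of derivative jumps along shifts is the mechanism of \cite{Antal}, and of the breaking points of delay equations \cite{Bellen}; the point here is that the jumps never cancel. The renormalisation of translations by passing to a subinterval goes back to Rauzy \cite{Rauzy}. It is used, through the fully subtractive algorithm, for percolation defined by rotations \cite{Meester} and for thin discrete planes \cite{Berthe}, and related inductions produce trees of non-integer dimension \cite{Coulbois}. These works suggested our construction. In our problem the translations cannot be reversed, and we need a different induction to reach every exponent up to $k-1$.

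Section 2 introduces the model. Sections 3 and 4 state the results on the distribution and on the mean of the FET, and Sections 5 and 6 contain the proofs. Section 7 discusses the role of the parameters.

\section{Lindley process with Laplace type space increments}

An \emph{exponential polynomial} is a finite linear combination of functions $z^je^{\lambda z}$ with $\lambda$ real. Let $A\subset\mathbb R$ have $k\ge1$ elements. We say that the density $f$ is of \emph{Laplace type with corners $A$} if
\begin{itemize}
\item $f$ is continuous and strictly positive on $\mathbb R$,
\item $f$ is an exponential polynomial on each component of $\mathbb R\setminus A$,
\item $f'(a+)<f'(a-)$ for every $a\in A$.
\end{itemize}
We assume this throughout. Examples are the mixtures
\begin{equation}\label{mix}
f(z)=\sum_{a\in A}w_a\frac{e^{-|z-a|/\sigma}}{2\sigma},\qquad w_a>0,\quad\sum_{a\in A}w_a=1,
\end{equation}
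the skewed Laplace densities, and the log-concave densities proportional to $\exp(-\sum_a w_a|z-a|)$.

The class occurs in the CUSUM setting of \cite[Section 2]{LSZ}. Suppose that the observations have density \eqref{mix} and that the change is an exponential tilt. The loglikelihood ratio is then an affine function of the observation, so it is of Laplace type with $k$ corners both before and after the change.

For $0\le x<h$ let $N_x=\min\{n\ge1:W_n\ge h\}$, and set
\[
P(n|x)=\mathbb P(N_x=n),\qquad Q_n(x)=\mathbb P(N_x>n),\qquad m(x)=\mathbb E N_x .
\]
We denote by $\ell_n$ the least number of intervals into which $(0,h)$ can be cut so that $P(1|\cdot),\dots,P(n|\cdot)$ are analytic inside each of them. The notation $u\asymp v$ means that $u/v$ stays between two positive constants. Constants may depend on $f$ and $h$.

\section{Distribution of the first exit time}

A \emph{path} of length $j\ge1$ from $z_0\in[0,h]$ is a sequence $z_0,\dots,z_j$ with $z_i-z_{i-1}\in A$ and $z_1,\dots,z_j\in(0,h)$. Let $R_n(z_0)$ be the set of end points of the paths from $z_0$ of length at most $n$, and let
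\begin{equation}
B_n=\{y:\ h-y\in R_n(0)\cup R_{n-1}(h)\},\qquad B=\bigcup_nB_n .
\end{equation}
We write $\mathbb ZA$ for the set of integer combinations of the corners.

\begin{thm}\label{T1}
For $n\ge1$ the function $Q_n$ is an exponential polynomial on each component of $(0,h)\setminus B_n$, and it is analytic at no point of $B_n$. Consequently
\[
\ell_n=1+|B_n|.
\]
If $h\notin\mathbb ZA$, the single function $P(n|\cdot)$ already fails to be analytic at every point of $h-R_n(0)$.
\end{thm}

For $A=\{\mu\}$ the paths are arithmetic progressions, and we read off the following.

\begin{corollary}
For Laplace jumps with location $\mu$, we have $\ell_n=\min(n+1,\lceil h/\mu\rceil)$ if $\mu>0$ and $\ell_n=\min(n,\lceil h/|\mu|\rceil)$ if $\mu<0$. No two nonempty intervals in the partitions of \cite[Theorems 4.1 and 4.3]{LSZ} can be merged in a partition that serves for all times up to $n$.
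\end{corollary}

With several corners the behaviour depends on their signs and on their arithmetic.

\begin{thm}\label{T2}
\begin{enumerate}
\item[(i)] We always have $\ell_n\le Cn^{k-1}$. Either $\ell_n$ is bounded, or $\ell_n\ge n$ for all $n$.
\item[(ii)] Suppose that the corners take both signs and are linearly independent over $\mathbb Q$, and that $h>\max A-\min A$. Then $\ell_n\asymp|R_n(0)|\asymp n^{k-1}$, and $B$ is dense in $(0,h)$.
\item[(iii)] Suppose that $A=\{a,-b\}$ with $a,b>0$ and $a/b$ irrational. Then $\ell_n$ is bounded if $h<a+b$, and $\ell_n\asymp n$ if $h\ge a+b$.
\end{enumerate}
\end{thm}

The next theorem shows that (i) is the only restriction on the growth exponent. We call the pair $(h,A)$ \emph{separated} if there is $\gamma>0$ such that, for all large $n$, distinct points of $B_n\cup\{0,h\}$ are at least $n^{-\gamma}$ apart.

\begin{thm}\label{T3}
Let $k\ge2$, $h>0$ and $\alpha\in[1,k-1]$. There is a set $A$ of $k$ points such that, for every density of Laplace type with corners $A$,
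\[
\lim_{n\to\infty}\frac{\log\ell_n}{\log n}=\lim_{n\to\infty}\frac{\log|R_n(0)|}{\log n}=\alpha .
\]
Moreover $h\notin\mathbb ZA$ and $(h,A)$ is separated.
\end{thm}

\begin{rem}
If all corners are positive, $\ell_n$ is bounded. Hence for $k\ge2$ the possible values of $\lim\log\ell_n/\log n$ are exactly $\{0\}\cup[1,k-1]$. By the last assertion of Theorem \ref{T1}, in the examples of Theorem \ref{T3} the function $P(n|\cdot)$ alone needs $n^{\alpha+o(1)}$ intervals.
\end{rem}

\section{Mean first exit time}

All the singularities of the distribution survive in the mean.

\begin{thm}\label{T4}
At every point of $B$ some derivative of $m$ has a nonzero jump. The function $m$ is analytic outside a finite subset of $(0,h)$ if and only if $\ell_n$ is bounded. Under the hypotheses of Theorem \ref{T2}(ii), $m$ is infinitely differentiable on no interval.
\end{thm}

Most of these jumps occur in derivatives of high order, so one might hope to ignore them in an approximation. To measure their effect, consider functions $\psi$ that are polynomials $\psi_i$ on the intervals of a finite partition of $[0,h)$. Call $\sum_i(1+\deg\psi_i)$ the \emph{size} of $\psi$, with $\deg0=0$. Let $M(\varepsilon)$ be the least size for which $\sup|m-\psi|\le\varepsilon$. Both the partition and the degrees are free.

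\begin{thm}\label{T5}
For all large $n$ we have $M(n^{-n/2})\le n\ell_n$. If $(h,A)$ is separated, there is $\Gamma>0$ such that, for all large $n$,
\[
M(n^{-\Gamma n})\ge\max_{1\le j<n}\ j\,(\ell_n-\ell_j).
\]
\end{thm}

\begin{corollary}\label{C2}
The pair $(h,A)$ is separated for Lebesgue almost every choice of $h$ and of the corners, and whenever all the ratios $a/h$, $a\in A$, are algebraic. If it is separated and the hypotheses of Theorem \ref{T2}(ii) hold, then as $\varepsilon\to0$
\[
M(\varepsilon)\asymp\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)^{k}.
\]
For the examples of Theorem \ref{T3}, $M(\varepsilon)=(\log(1/\varepsilon))^{1+\alpha+o(1)}$.
\end{corollary}

\begin{rem}
For a single Laplace law, Theorem \ref{T5} gives $M(\varepsilon)=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. In the situation of Theorem \ref{T2}(ii), each further corner typically costs one more power of this quantity.
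\end{rem}

\section{Proofs of Theorems on the distribution}

\subsection{Proof of Theorem \ref{T1}}

We treat the distribution and the mean together. Put $u_n=Q_n$ and $u_\infty=m$ on $[0,h)$, and extend these functions by $u_n(x)=u_n(0)$ for $x<0$ and $u_n(x)=0$ for $x\ge h$. They are nonincreasing, because \eqref{lindley} is monotone in $x$. They are bounded, since $m\le1/\mathbb P(Z_1\ge h)$. Let $T_\varphi u(x)=\int\varphi(y-x)u(y)\,dy$. Conditioning on the first jump gives
\begin{equation}\label{first}
u_n=T_fu_{n-1}\quad(1\le n<\infty),\qquad u_\infty=1+T_fu_\infty\qquad\text{on }[0,h).
\end{equation}
For finite $n$, explicit integration shows by induction that $u_n$ is an exponential polynomial on each of finitely many intervals.

Call $u$ \emph{piecewise $C^r$} if it is $C^r$ outside a finite set and its derivatives up to order $r$ have one-sided limits. Write $[u]_r(y)=u^{(r)}(y+)-u^{(r)}(y-)$. Derivatives of $f$ are taken pointwise outside $A$. They are integrable, so $T_{f^{(r)}}u$ is continuous for bounded $u$, and almost everywhere
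\[
(T_{f^{(r)}}u)'(x)=-T_{f^{(r+1)}}u(x)-\sum_{a\in A}[f]_r(a)\,u(x+a).
\]
Since $[f]_0=0$, the function $T_fu$ is $C^1$. If $r\ge2$ and $u$ is piecewise $C^{r-2}$, then $T_fu$ is piecewise $C^r$, with
\begin{equation}\label{der}
(T_fu)^{(r)}(x)=(-1)^rT_{f^{(r)}}u(x)+\sum_{a\in A}\sum_{i=1}^{r-1}(-1)^{i+1}[f]_i(a)\,u^{(r-1-i)}(x+a).
\end{equation}
Hence every $u_n$, including $u_\infty$, is piecewise $C^r$ for every $r$.

For $0\le n\le\infty$ and $y\in(0,h)$, let $\nu_n(y)$ be the least of the numbers
\[
2j\quad\text{with } j\le n,\ h-y\in R_j(0),\qquad\text{and}\qquad 2j+1\quad\text{with } j\le n-1,\ h-y\in R_j(h),
\]
or $\infty$ if there is none. Set $\nu_n(h)=0$, set $\nu_n(0)=1$ for $n\ge1$, and set $\nu_n=\infty$ in all remaining cases. Removing the last step of a path gives, with $\infty-1=\infty$,
\begin{equation}\label{nu}
\nu_n(y)=2+\min_{a\in A}\nu_{n-1}(y+a),\qquad y\in(0,h),\ n\ge1.
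\end{equation}
On $(0,h)$ we have $B_n=\{\nu_n<\infty\}=\{\nu_\infty\le2n\}$.

\begin{lemma}\label{L1}
If $r<\nu_n(y)$, then $[u_n]_r(y)=0$. If $r=\nu_n(y)<\infty$, then $[u_n]_r(y)$ is nonzero and has sign $(-1)^{\lfloor r/2\rfloor+1}$. For $n=\infty$ its modulus is at least $\kappa^{r+1}$, where $\kappa\in(0,1]$ does not depend on $y$ or $r$.
\end{lemma}

\begin{proof}
At $h$ we have $[u_n]_0(h)=-u_n(h-)<0$, because $Q_n(h-)\ge\mathbb P(Z_1<0)^n$ and $m\ge1$. At $0$ the function $u_n$ is continuous and, for $n\ge1$,
\[
[u_n]_1(0)=\int f(y)\,du_{n-1}(y)<0,
\]
because $f>0$ and $u_{n-1}$ is nonincreasing and nonconstant. Outside $[0,h]$ there are no jumps, and $u_0$ jumps only at $h$. For $y\in(0,h)$ and $n\ge1$ we use induction on $r$, for all $n$ and $y$ at once.

\textbf{Case $r\le1$.} Here $r<\nu_n(y)$, and $u_n$ is $C^1$ on $(0,h)$.

\textbf{Case $2\le r\le\nu_n(y)$.} By \eqref{nu}, $\nu_{n-1}(y+a)\ge r-2$ for all $a$. So only the terms with $i=1$ in \eqref{der} can jump, and
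\begin{equation}\label{lead}
[u_n]_r(y)=\sum_{a\in A}[f]_1(a)\,[u_{n-1}]_{r-2}(y+a).
\end{equation}
The nonzero terms are those with $\nu_{n-1}(y+a)=r-2$, and there is one exactly when $r=\nu_n(y)$. Since $[f]_1(a)<0$, they all have the stated sign. The bound for $n=\infty$ follows if $\kappa$ is the least of $1$, $|[u_\infty]_0(h)|$, $|[u_\infty]_1(0)|$ and the numbers $|[f]_1(a)|$.
\end{proof}

Two exponential polynomials with the same derivatives at a point coincide. The lemma therefore gives the first assertion of the theorem. The formula for $\ell_n$ follows because the sets $B_n$ increase, $P(j|\cdot)=Q_{j-1}-Q_j$ and $Q_n=1-\sum_{j\le n}P(j|\cdot)$.

Finally, let $h\notin\mathbb ZA$, and let $j\le n$ be least with $h-y\in R_j(0)$. Then $0\notin y+\mathbb ZA$, so paths from $h$ play no role. Iterating \eqref{lead} gives $[u_i]_{2j}(y)=w\,Q_{i-j}(h-)$ for $i\ge j$, where $w\ne0$ does not depend on $i$. For $i<j$ this jump is zero. The sequence $Q_i(h-)$ is positive and strictly decreasing, since $P(i|x)\ge\mathbb P(Z_1<0)^{i-1}\mathbb P(Z_1\ge h)$. Hence $[u_{n-1}-u_n]_{2j}(y)\neq0$. \qed

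\subsection{Proof of Theorem \ref{T2}}

(i) If $A=\{0\}$ there are no paths. Otherwise fix a corner $a\ne0$. In a path of length at most $n$, the multiplicities of the other steps take at most $(n+1)^{k-1}$ values. Given these, the multiplicity of $a$ takes at most $1+h/|a|$ values. This proves the upper bound. If $R_{j+1}(z)=R_j(z)$, the sets $R_n(z)$ are constant for $n\ge j$. So either they stay bounded, or $|R_n(z)|\ge n$ for all $n$.

(ii) Write $a=\max A$ and $-b=\min A$. From a point of $[0,b]$ every positive step stays in $(0,h)$, and from a point of $(b,h)$ every negative step does. Take any finite family of steps with sum in $(0,h)$. Starting at $0$, follow this rule while steps of both signs remain. The remaining steps then move monotonically to the end point. Hence $R_n(0)$ consists of all the sums of at most $n$ corners that lie in $(0,h)$.

Choose the multiplicities of the corners other than $a$ and $-b$ in $[0,\eta n]$. Choose that of $-b$ in $[C\eta n,2C\eta n]$, where $C=ka/b$, so that the sum is not positive. Then add copies of $a$ until it becomes positive. For small fixed $\eta$ at most $n$ steps are used. By independence, different choices give different points, so $|R_n(0)|$ is at least a constant times $n^{k-1}$. The set $B$ is dense because the numbers $ia-jb$, with integers $i,j\ge0$, are dense in $\mathbb R$.

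(iii) Both steps add $a$ modulo $a+b$, so a path follows an irrational rotation. If $h<a+b$, every orbit enters the arc $(h,a+b)$ within a bounded time, and paths have bounded length. If $h\ge a+b$, the forward orbit of $0$, taken in $(0,a+b)$, is an infinite path without repetitions. Now apply (i). \qed

\subsection{Proof of Theorem \ref{T3}}

For $\alpha=1$ take $a=\sqrt2\,h/4$, $b=\sqrt3\,h/4$ and $A=\{a,-b\}\cup\{ia:4\le i\le k+1\}$. The steps $ia$ exceed $h$ and are never used, so Theorem \ref{T2}(ii) for $\{a,-b\}$ gives the growth. Clearly $h\notin\mathbb ZA$. Separation follows from the algebraic case of Corollary \ref{C2}, whose proof does not use the present theorem.

From now on $p=k-1\ge2$ and $1<\alpha\le p$. We build $A$ from two operations. The first multiplies the length of paths and the number of points reached by about $L$. The second multiplies the length by about $K$ and the number of points by about $K^p$.

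\medskip\noindent\textbf{Step 1. The two operations.}
A \emph{configuration} is a nonnegative vector $\Theta=(\theta_1,\dots,\theta_p,c,h)$ such that, with $a_i=\theta_1+\dots+\theta_i$,
\begin{equation}\label{adm}
h>0,\qquad\max(a_p,c)\le h\le a_1+c .
\end{equation}
Its paths have \emph{up-steps} $a_1,\dots,a_p$ and the \emph{down-step} $-c$, and stay in $(0,h)$. Quantities attached to a configuration $\Theta'$ carry a prime.

For an integer $L\ge1$, define $\Theta=S_L\Theta'$ by
\[
c=c',\qquad a_i=a_i'+(L-1)c',\qquad h=h'+(L-1)c'.
\]
This is a configuration, and $h'\le h\le Lh'$.

For an integer $K\ge3p+2$, define $\Theta=F_K\Theta'$ by
\begin{equation}\label{F}
\theta_p=a_p'+c',\qquad\theta_{i-1}=(K-i)\theta_i-\theta_i'\quad(i=p,\dots,1),\qquad c=\theta_0,\qquad h=c+h'.
\end{equation}
By \eqref{adm} we have $h'\le\theta_p\le2h'$ and $\theta_i'\le\theta_p$. Downward induction gives
\begin{equation}\label{ratio}
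(K-i-1)\theta_i\le\theta_{i-1}\le(K-i)\theta_i,\qquad 1\le i\le p.
\end{equation}
Thus $h'<a_1$ and $a_p\le2a_1<c$. It follows that $\Theta$ is a configuration with positive coordinates, and that
\begin{equation}\label{Fprop}
h<2c,\qquad h<Ka_1,\qquad h'\le h\le3K^ph'.
\end{equation}

Put $\beta=(p-\alpha)/(\alpha-1)$, so that $\alpha=(p+\beta)/(1+\beta)$. Let $K_j=K_0+j$ and $L_j=\lceil K_j^\beta\rceil$, where $K_0$ is a large integer depending only on $p$. There are configurations $\Theta_1,\Theta_2,\dots$, with thresholds $h_1=h,h_2,\dots$, such that
\begin{equation}\label{tower}
\Theta_j=F_{K_j}S_{L_j}\Theta_{j+1},\qquad h_{j+1}\le h_j\le3K_j^pL_j\,h_{j+1}.
\end{equation}
Indeed, start the recursion at level $J$ from any configuration, and rescale so that $h_1=h$. The maps are linear, and for fixed $j$ the inequalities keep $\Theta_j$ in a compact set of configurations. Now let $J\to\infty$ along a diagonal subsequence.

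Every $\Theta_j$ is in the image of some $F_K$, so it has positive coordinates and satisfies $h<2c$. We take for $A$ the $k$ steps of $\Theta_1$. For any configuration and real $n\ge0$, put
\[
E(n)=\{0,h\}\cup R_n(0)\cup R_n(h),\qquad G(n)=|E(n)|,\qquad g(n)=|R_n(0)|.
\]
For $\Theta_1$, Theorem \ref{T1} gives $g(n)\le\ell_n\le G(n)$.

\medskip\noindent\textbf{Step 2. The effect of $S_L$.}
Let $\Theta=S_L\Theta'$, where $\Theta'$ has positive coordinates and $h'<2c'$. We show that
\begin{equation}\label{Scount}
G(n)\le L\,G'(2n/L+3),\qquad g(Ln)\ge\tfrac12L\,g'(n).
\end{equation}
The up-step $a_i$ is allowed from $z$ exactly when $z+a_i'<h'$. In particular, no up-step is allowed from a point $z\ge h'$. Since $a_1'+c\ge h'$, an up-step from $z$ forces the next $L-1$ steps to be down-steps, and these lead to $z+a_i'$. In the same way, the first $L-1$ steps from $h$ lead to $h'$. Apart from this initial descent, the paths of $\Theta$ from $0$ and $h$ are therefore the paths of $\Theta'$ from $0$ and $h'$, with each up-step expanded into $L$ steps. The last expansion may be unfinished.

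In $\Theta'$ two down-steps cannot be consecutive, because $h'<2c$. A path of $\Theta$ of length at most $n$ thus comes from a path of $\Theta'$ with at most $n/L+1$ up-steps, hence of length at most $2n/L+3$. Its end point is $z+tc$ with $z\in E'(2n/L+3)$ and $0\le t<L$. This gives the first inequality.

Conversely, let $z\in R_n'(0)$. A path of $\Theta'$ from $0$ to $z$ reaches either $z$ or $z+c$ by its last up-step. In both cases its expansion visits $z+tc$ for all $0\le t<L$. Since $h'<2c$, each point has at most two such representations. This gives the second inequality.

\medskip\noindent\textbf{Step 3. The effect of $F_K$.}
Let $\Theta=F_K\Theta'$, where $\Theta'$ has positive coordinates. The sums of up-steps are the numbers $d\cdot\theta=\sum_{i=1}^pd_i\theta_i$ with integers $d_1\ge\dots\ge d_p\ge0$, and $d_1$ is the number of steps. Define $d^*$ by $d^*_i=K-i-1$. For $1\le j\le p$ define
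\[
d^{(j)}=(d_1^*,\dots,d_{j-1}^*,K-j,0,\dots,0).
\]
These vectors are nonincreasing, and summing the relations \eqref{F} gives
\[
d^{(j)}\cdot\theta-c=a_j',\qquad d^*\cdot\theta-c=-c'.
\]

\begin{lemma}\label{L2}
Every other nonincreasing vector $d$ of nonnegative integers satisfies $|d\cdot\theta-c|>h'$.
\end{lemma}

\begin{proof}
Let $j$ be the first index with $d_j\neq d_j^*$. If $d_j>d_j^*$, then $d\ge d^{(j)}$ in each coordinate and $d\ne d^{(j)}$. Hence $d\cdot\theta-c\ge a_j'+\theta_p>h'$.

If $d_j<d_j^*$, then $d_i-d_i^*\le d_j-d_i^*\le p$ for $i>j$. By \eqref{ratio} and $K\ge3p+2$,
\[
(d-d^*)\cdot\theta\le-\theta_j+p\sum_{i>j}\theta_i\le-\theta_p .
\]
Hence $d\cdot\theta-c\le-c'-\theta_p<-h'$.
\end{proof}

We deduce that, for real $n\ge0$ in the first inequality and integer $n\ge1$ in the second,
\begin{equation}\label{Fcount}
G(n)\le K^p\,G'\Big(\frac n{K-1}\Big),\qquad g(Kn+K)\ge\binom{K-2}{p}g'(n).
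\end{equation}
The first step from $h$ leads to $h'$, so it suffices to consider paths from $0$ and $h'$. Cut such a path after each down-step. Each complete block leads from $[0,h']$ to $(0,h')$. By Lemma \ref{L2}, its displacement is a step of $\Theta'$ and its length is $K-1$ or $K$. Conversely, every step of $\Theta'$ from $z\in[0,h']$ to $z'\in(0,h')$ is realised by such a block, because the up-steps increase from $z$ to $z'+c<h$.

Every point of $E(n)$ other than $h$ is therefore $z+d\cdot\theta$ with $z\in E'(n/(K-1))$. Here $d_1<K$ by \eqref{Fprop}, and there are fewer than $K^p$ such vectors $d$. This proves the first inequality.

For the second, use the $\binom{K-2}{p}$ nonincreasing vectors with $d_1\le K-p-2$. By \eqref{ratio}, $\theta_{i-1}-\theta_i\ge(K-p-2)\theta_i$, and hence
\[
\theta_j-(K-p-2)\sum_{i>j}\theta_i\ge\theta_p\ge h',\qquad0\le j\le p .
\]
So the corresponding numbers $d\cdot\theta$ are smaller than $c$ and at least $h'$ apart. The sets $R_n'(0)+d\cdot\theta$ are thus disjoint subsets of $(0,h)$, and their points are reached in at most $Kn+K$ steps.

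\medskip\noindent\textbf{Step 4. The exponent.}
Let $g_j$ and $G_j$ refer to $\Theta_j$. Combining \eqref{Scount} and \eqref{Fcount}, we find $\eta>0$, depending only on $p$, such that
\begin{align*}
g_j(2K_jL_jn)&\ge\eta K_j^pL_j\,g_{j+1}(n)&&\text{for integers }n\ge1,\\
G_j(K_jL_jn/8)&\le K_j^pL_j\,G_{j+1}(n)&&\text{for real }n\ge6 .
\end{align*}
Put $\Lambda_j=\prod_{i\le j}K_iL_i$ and $V_j=\prod_{i\le j}K_i^pL_i$. We have $g_{j+1}(1)\ge1$, and $G_{j+1}(6)$ is at most a constant $C$ depending only on $p$. Iteration gives
\[
g_1(2^j\Lambda_j)\ge\eta^jV_j,\qquad G_1(6\cdot8^{-j}\Lambda_j)\le CV_j .
\]
Now $\log\Lambda_j\sim(1+\beta)j\log j$ and $\log V_j\sim(p+\beta)j\log j$. The exponential factors are therefore negligible, and $\log\Lambda_{j+1}\sim\log\Lambda_j$. Since $g_1\le G_1$ and both are nondecreasing, both are $n^{\alpha+o(1)}$.

\medskip\noindent\textbf{Step 5. Separation.}
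Consider a number
\begin{equation}\label{xi}
\xi=sh+t_0c+\sum_{i=1}^pt_i\theta_i,\qquad s\in\{-1,0,1\},\quad t_i\in\mathbb Z,
\end{equation}
written in the coordinates of $\Theta_1$, with all $|t_i|\le n$. We show that, for some $\gamma$ and all large $n$, the inequality $|\xi|<n^{-\gamma}$ forces $\xi=0$ and $s=0$. Differences of points of $E(n)$ have this form, so this proves separation. It also proves that $h\notin\mathbb ZA$.

Suppose that $\xi$ has the form \eqref{xi} in the coordinates of $\Theta_j$, with $\tau_j=\max|t_i|$, and that $|\xi|\le h_{j+1}$. Write $K=K_j$ and $\Theta'=S_{L_j}\Theta_{j+1}$. Put $q_0=t_0+s$ and $q_i=(K-i)q_{i-1}+t_i$. Successive substitution of \eqref{F} gives
\begin{equation}\label{carry}
\xi=sh'+q_p\theta_p-\sum_{i=1}^pq_{i-1}\theta_i' .
\end{equation}
Let $q=\max_{i<p}|q_i|$. Since $|\xi|$, $h'$ and the $\theta_i'$ are at most $\theta_p$, we have $|q_p|\le2+pq$. Also $|q_{i-1}|\le(|q_i|+\tau_j)/(K-p)$ for $1\le i\le p$. Together these give
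\begin{equation}\label{q}
q\le\frac{2+\tau_j}{K-2p}.
\end{equation}
Substitute $\theta_p=c'+\sum_i\theta_i'$ in \eqref{carry}, and pass to the coordinates of $\Theta_{j+1}$. This last change affects only the coefficient of $c$. We obtain the form \eqref{xi} at level $j+1$, with the same $s$ and with $|t_i|\le2+(p+1)q$ for $i\ge1$.

At that level $|\xi|\le h$, $a_p\le h$ and $h<2c$. So \eqref{xi} itself gives $|t_0|\le4+2\max_{i\ge1}|t_i|$. For $K_0$ large we conclude that
\[
\tau_{j+1}\le8+2(p+1)q\le9+\tau_j/\sqrt{K_j}.
\]

Let $J$ be least with $K_1\cdots K_J\ge n^2$, and suppose that $|\xi|<h_{J+3}$. Iterating the last bound gives $\tau_{J+1}\le18+n/\sqrt{K_1\cdots K_J}\le19$. At level $J+1$, inequality \eqref{q} then forces $q=0$, so that $\xi=sh'+q_p\theta_p$. Here $h'\ge h_{J+3}$, and
\[
\theta_p-h'\ge a_p'-a_1'\ge\theta_p'\ge h_{J+3},
\]
because $\theta_p'$ is also the coordinate $\theta_p$ of $\Theta_{J+2}$. Hence $s=q_p=0$ and $\xi=0$.

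Finally, \eqref{tower} gives $\log(h/h_{J+3})=O(J\log J)=O(\log n)$. So $h_{J+3}\ge n^{-\gamma}$ for a suitable $\gamma$ and all large $n$. \qed

\section{Proofs of Theorems on the mean}

In this section $\nu=\nu_\infty$.

\subsection{Proof of Theorem \ref{T4}}

By Lemma \ref{L1}, $m^{(\nu(y))}$ jumps at each $y\in B$, and $m$ is $C^{2n}$ on each component of $(0,h)\setminus B_n$. This settles the cases in which $B$ is infinite or dense.

Since $f$ is a piecewise exponential polynomial with decaying tails, there is $C_0$ such that $\int|f^{(r)}|$ and $|[f]_r(a)|$ are at most $C_0^{r+1}$. Let $H_r$ be the supremum of $|u_\infty^{(r)}|$ outside the finite set where this derivative is undefined. By \eqref{first} and \eqref{der},
\[
H_r\le C_0^{r+1}H_0+k\sum_{i=1}^{r-1}C_0^{i+1}H_{r-1-i},\qquad r\ge1.
\]
For $C$ large, induction gives
\begin{equation}\label{H}
H_r\le C^{r+1},\qquad r\ge0 .
\end{equation}
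If $B$ is finite, $m$ is smooth on each component of $(0,h)\setminus B$, and by \eqref{H} it is analytic there. \qed

\subsection{Proof of Theorem \ref{T5}}

On each of the $\ell_n$ components of $(0,h)\setminus B_n$, take a Taylor polynomial of $m$ of degree less than $n$. By \eqref{H} the error is at most $C^{n+1}h^n/n!$, which is below $n^{-n/2}$ for large $n$. This is the upper bound.

For the lower bound we use two classical inequalities \cite{Rivlin}. Let $\varphi$ be a polynomial of degree at most $d$, and let $I$ be an interval. Markov's inequality gives
\[
\sup_I|\varphi^{(r)}|\le(2d^2/|I|)^r\sup_I|\varphi|.
\]
Chebyshev's inequality gives $\sup_I|\varphi|\le(4|I|/|I'|)^d\sup_{I'}|\varphi|$ for every subinterval $I'$ of $I$.

Let $n$ be large, and put
\[
\Sigma=\sum_{y\in B_n}\nu(y),\qquad D=n^{k+1},\qquad\delta=n^{-(\gamma+4k+5)} .
\]
By Theorem \ref{T2}(i), $\Sigma\le2n\ell_n\le D$. Points of $B_n\setminus B_j$ have $\nu>2j$, so $\Sigma\ge2j(\ell_n-\ell_j)$. It is therefore enough to prove that $M(\delta^{4n})\ge\Sigma/2$.

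Suppose that $\psi$ has size less than $\Sigma/2$ and that $\sup|m-\psi|\le\delta^{4n}$. Then $\psi$ has fewer than $D$ intervals, and its degrees are less than $D$. By separation, the neighbourhoods $U_y=(y-\delta,y+\delta)$ of the points $y\in B_n$ are disjoint, and $U_y$ contains no point of $B_{2n}\cup\{0,h\}$ other than $y$.

Fix $y\in B_n$ and write $r=\nu(y)\le2n$. The function $m$ is $C^{4n}$ on each of the two halves $I_\pm$ of $U_y$. Let $\pi_\pm$ be its one-sided Taylor polynomials at $y$ of order $4n-1$. By \eqref{H} and Lemma \ref{L1},
\begin{equation}\label{two}
\sup_{I_\pm}|\psi-\pi_\pm|\le2\delta^{4n},\qquad|\pi_+^{(r)}(y)-\pi_-^{(r)}(y)|\ge\kappa^{2n+1}.
\end{equation}
Put
\[
\omega=(2D^2/\delta)^{2n}(4D)^{4n}\cdot2\delta^{4n}=2(32D^4\delta)^{2n}.
\]
Since $D^4\delta\le1/n$, we have $2\omega<\kappa^{2n+1}$ for large $n$. We draw two conclusions.

\emph{No interval of $\psi$ contains $U_y$.} Otherwise Markov's inequality on $I_\pm$ gives $|\psi^{(r)}(y)-\pi_\pm^{(r)}(y)|\le\omega$ for both signs, which contradicts \eqref{two}.

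\emph{Some interval of $\psi$ that meets $U_y$ carries a polynomial of degree at least $r$.} Otherwise each $I_\pm$ has a subinterval of length $\delta/D$ on which $\psi$ is a single polynomial $\psi_\pm$ of degree less than $r$. Apply Chebyshev's inequality and then Markov's to $\pi_\pm-\psi_\pm$, whose degree is less than $4n$. We get $|\pi_\pm^{(r)}(y)|\le\omega$ for both signs, which again contradicts \eqref{two}.

Assign to each $y\in B_n$ an interval given by the second conclusion. An interval that meets three neighbourhoods contains the middle one. So, by the first conclusion, each interval is assigned at most twice. The size of $\psi$ is then at least $\Sigma/2$, a contradiction. The theorem follows with $\Gamma=4(\gamma+4k+5)$. \qed

\subsection{Proof of Corollary \ref{C2}}

A difference of two points of $B_n\cup\{0,h\}$ is an integer combination of $h$ and the corners, with coefficients of modulus at most $n$. Regard $(h,A)$ as a vector $v\in\mathbb R^{k+1}$. In a bounded box, the set where $|t\cdot v|<\|t\|^{-k-2}$ has measure $O(\|t\|^{-k-3})$, and this is summable over $t\in\mathbb Z^{k+1}\setminus\{0\}$. The Borel--Cantelli lemma gives separation almost everywhere.

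If the ratios $a/h$ are algebraic, a fixed multiple of each difference divided by $h$ is an algebraic integer in a fixed number field. Its conjugates are $O(n)$ and, unless it is zero, its norm has modulus at least one. This gives separation.

Now apply Theorem \ref{T5} with $n$ a suitable constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. If $\ell_n\asymp n^{k-1}$, take $j=\lfloor\eta n\rfloor$ with $\eta$ so small that $\ell_j\le\ell_n/2$. If $\ell_n=n^{\alpha+o(1)}$, take $j=\lfloor n^{1-\eta}\rfloor$, and let $\eta\to0$ at the end. \qed

\section{Sensitivity analysis}

By Theorem \ref{T1}, $\ell_n$ depends only on the ratios $a/h$. The scale and the weights in \eqref{mix} have no influence on it. Adding a corner at $0$ has none either, because a zero step reaches no new point. We may therefore mix any example of Theorem \ref{T3}, with an arbitrarily small weight, into a centred Laplace law. For the centred law $\ell_n=1$, whereas the perturbed law has $\ell_n=n^{\alpha+o(1)}$.

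The threshold $h$ produces a sharp transition. Take
\[
f(z)=\tfrac14e^{-|z-1|}+\tfrac14e^{-|z+\sqrt2|}.
\]
For $h=2$ the paths from $0$ and $h$ reach only the points
\[
1,\quad2-\sqrt2,\quad3-\sqrt2,\quad3-2\sqrt2,\quad4-2\sqrt2,
\]
so six intervals suffice at all times. By Theorem \ref{T2}(iii), finitely many intervals suffice exactly when $h<1+\sqrt2$. For $h=3$ the mean FET is infinitely differentiable on no interval, and Corollary \ref{C2} gives $M(\varepsilon)\asymp(\log(1/\varepsilon)/\log\log(1/\varepsilon))^2$.

The dependence on the corners is not continuous. If they are all integer multiples of one number, paths from $0$ and $h$ stay in two finite sets, and $\ell_n$ is bounded. Such parameters are dense. In the region where the corners take both signs and $h$ exceeds their range, they nevertheless form a null set, and almost every choice gives the largest possible order, $n^{k-1}$.

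\begin{thebibliography}{99}
\bibitem{Antal} T. Antal and S. Redner, Escape of a uniform random walk from an interval, \emph{J. Stat. Phys.} 123 (2006), arXiv:physics/0512221.
\bibitem{Bellen} A. Bellen and M. Zennaro, \emph{Numerical Methods for Delay Differential Equations}, Oxford University Press, 2003.
\bibitem{Berthe} V. Berth\'e, D. Jamet, T. Jolivet and X. Proven\c{c}al, Critical connectedness of thin arithmetical discrete planes, arXiv:1312.7820.
\bibitem{Coulbois} T. Coulbois, Fractal trees for irreducible automorphisms of free groups, \emph{J. Mod. Dyn.} 4 (2010).
\bibitem{Feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, Vols. I and II, Wiley, 1968 and 1971.
\bibitem{Gan} F. F. Gan, Exact run length distributions for one-sided exponential CUSUM schemes, \emph{Statist. Sinica} 2 (1992), 297--312.
\bibitem{Knoth98} S. Knoth, Quasi-stationarity of CUSUM schemes for Erlang distributions, \emph{Metrika} 48 (1998), 31--48.
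\bibitem{Knoth06} S. Knoth, Computation of the ARL for CUSUM-$S^2$ schemes, \emph{Comput. Statist. Data Anal.} 51 (2006).
\bibitem{Lindley} D. V. Lindley, The theory of queues with a single server, \emph{Proc. Cambridge Philos. Soc.} 48 (1952), 277--289.
\bibitem{LSZ} E. Lucrezia, L. Sacerdote and C. Zucca, Some exact results on Lindley process with Laplace jumps, arXiv:2310.11879.
\bibitem{Meester} R. W. J. Meester, An algorithm for calculating critical probabilities and percolation functions in percolation models defined by rotations, \emph{Ergodic Theory Dynam. Systems} 9 (1989).
\bibitem{Page} E. S. Page, Continuous inspection schemes, \emph{Biometrika} 41 (1954), 100--115.
\bibitem{Rauzy} G. Rauzy, \'Echanges d'intervalles et transformations induites, \emph{Acta Arith.} 34 (1979), 315--328.
\bibitem{Rivlin} T. J. Rivlin, \emph{Chebyshev Polynomials}, 2nd ed., Wiley, 1990.
\bibitem{Vardeman} S. Vardeman and D. Ray, Average run lengths for CUSUM schemes when observations are exponentially distributed, \emph{Technometrics} 27 (1985), 145--150.
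\end{thebibliography}

\end{document}
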